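# How Many Cost Levels Does Causal Mediation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When people choose their own mediator, an instrument for that choice can split a treatment effect into direct and indirect parts. The available instrument is often categorical, and estimates of average effects then rest on functional form restrictions on outcomes. This paper drops those restrictions. For a probit or logit first-stage with a continuous covariate index, I find the minimax mean squared error of the average direct and indirect effects, up to constants, at every sample size and every admissible value of the first-stage coefficients. It is an explicit series governed by the arithmetic of those coefficients, and one spline estimator attains it without knowing them. When the covariate distribution has sharp edges, as under an age limit, the series gives a threshold. With two or three instrument values, root-$n$ estimation is possible if and only if the treatment's first-stage coefficient is an integer combination of the instrument's. Three values typically identify both effects, but with best possible error $(\log n)/\sqrt n$, for every order of smoothness. Four values restore $1/\sqrt n$ for almost every spacing.

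---

A lottery can show that access to health insurance improves well-being. It cannot show, alone, how much of the gain came from visiting a doctor, because people choose whether to visit. Causal Mediation (CM) analyses of such settings use a second source of variation, such as differences in the cost of a visit. Costs often come in a few categories: a type of provider, a co-payment tier, a voucher of one size or another. How many categories does it take to estimate direct and indirect effects as precisely as the total effect?

The question arises from Hogan-Hennessy (2025), who identifies the Average Direct Effect (ADE) and Average Indirect Effect (AIE) through the mediator's marginal treatment effect. That paper lets outcomes depend freely on covariates, and corrects for selection with Control Functions (CFs). For a categorical instrument, it assumes both that the CFs are common across covariate values and that they lie in a known family of low dimension. I keep the first condition, and replace the second with smoothness.

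The main result is a formula for the best attainable mean squared error of the ADE and AIE. It covers unidentified designs, root-$n$ designs, and everything between. A penalised spline attains it, with a confidence interval of the shortest possible order, without the researcher knowing which case applies. Table 1 gives the consequences when the covariate distribution has sharp edges.

**Table 1: Precision of the ADE and AIE, by Number of Instrument Values.**

| Values | Identified | Root-$n$ estimable | Typical best error |
|---|---|---|---|
| 2 | iff $a\in b_1\mathbb Z$ | iff $a\in b_1\mathbb Z$ | does not shrink |
| 3 | almost every design | iff $a\in b_1\mathbb Z+b_2\mathbb Z$ | $(\log n)/\sqrt n$ |
| 4 or more | almost every design | almost every design | $1/\sqrt n$ |

**Note:** $a$ is the treatment's first-stage coefficient, and $b_1,b_2$ are those of the instrument dummies. Theorem 3 gives the exact statements.

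Earlier work on CM with instruments does not cover this case. Frölich and Huber (2017) need the mediator or its instrument to be continuous. With a binary encouragement, Imai, Tingley and Yamamoto (2013) obtain bounds, and Rudolph, Williams and Díaz (2021) identify interventional effects among compliers. For marginal treatment effects, Brinch, Mogstad and Wiswall (2017) show how covariates enlarge the finite-dimensional families that a discrete instrument identifies. Pan et al. (2024) dispense with the instrument by taking outcomes to be linear in covariates.

Several ideas used here come from elsewhere. Caetano and Escanciano (2021) use covariates to enrich a coarse instrument. D'Haultfœuille and Février (2015) and Torgovitsky (2015) identify triangular models by chaining comparisons between instrument values, the former under a non-periodicity condition. The identification column of Table 1 is of this kind. Johnstone and Raimondo (2004) show that rational approximation governs minimax rates in boxcar deconvolution. Severini and Tripathi (2012) show that an identified functional in an instrumental variables model need not be root-$n$ estimable. My estimator and interval follow the theory for linear functionals of Li (1982), Donoho (1994) and Armstrong and Kolesár (2018), and the three-value dichotomy rests on a theorem of Petersen (1973). What is new, to my knowledge, is the risk formula for CM effects, its attainment with an estimated first-stage, and the resulting thresholds for root-$n$ estimation.

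Section 1 explains the problem informally, and Section 2 sets out the model. Section 3 gives the lower bound, and Section 4 the estimator that attains it. Section 5 counts the instrument values needed, and Section 6 concludes. Proofs are in the Appendix.

## 1 Categorical Instruments for a Mediator

In the Oregon Health Insurance Experiment (Finkelstein et al. 2012), winning a lottery raised both healthcare use and subjective well-being. Hogan-Hennessy (2025) instruments for healthcare use with a categorical variable, the respondent's usual provider before the lottery.

Suppose winning raises the index for healthcare use by $a$, and facing cost category $w$ raises it by $b_w$. Winners and losers who visit a doctor differ for two reasons: the direct effect of winning, and the change in who visits when the index moves by $a$. The instrument measures the second kind of change, but only for moves of size $b_w$.

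If $a=b_1$, one comparison removes the selection bias. If $a=2b_1-b_2$, three comparisons do, chained through people whose covariates place them at the right points of the index. In general no finite chain has length exactly $a$. Longer chains can come closer, but each link adds sampling noise. The results below settle this trade-off.

## 2 CM with Additive Costs

The data are $n\ge2$ independent draws of $(Y,D,Z,W,X)$. Here $Z$ is a binary treatment, $D=D(Z)$ a binary mediator, $Y=Y(Z,D)$ an outcome, $W\in\{0,\dots,J-1\}$ an instrument with $J\geq 2$ values, and $X$ a vector of covariates. Following Hogan-Hennessy (2025),

$$
\begin{aligned}
\text{ADE}&=\mathbb E[Y(1,D(Z))-Y(0,D(Z))],\\
\text{AIE}&=\mathbb E[Y(Z,D(1))-Y(Z,D(0))].
\end{aligned}
$$

The Average Treatment Effect (ATE) is $\mathbb E[Y(1,D(1))-Y(0,D(0))]$.

### 2.1 Assumptions

**Assumption CM–1.** Additive first-stage. For $S=\zeta'X$,

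$$
D(z)=\mathbb 1\{V\le S+az+b_W\},\qquad a>0,\quad 0=b_0<b_1<\dots<b_{J-1}=B.
$$

The distribution function $F$ of $V$ is known, and is standard normal or logistic. The variables $Z$, $W$, $X$ and $(V,U_0,U_1)$ are mutually independent, where $U_0,U_1$ are the outcome errors below. The vector $X$ is bounded and contains a constant, and $\mathbb E[XX']$ is non-singular. The coefficients $(a,b,\zeta)$ lie in a known compact convex set $\Theta$, on which $a$ and $B$ are bounded away from zero. The probabilities $p_{zw}=\Pr(Z=z,W=w)$ are at least a known $\underline p>0$.

This is the usual probit or logit with instrument dummies. Additivity in $b_W$ arises in a Roy model when the instrument shifts everyone's cost by the same amount.

Write $T(z,w)=S+az+b_w$, $T=T(Z,W)$, $F_1=F$ and $F_0=1-F$. The CFs are

$$
h_1(t)=\mathbb E[U_1\mid V\le t],\qquad h_0(t)=\mathbb E[U_0\mid V>t].
$$

Fix an integer $r\ge2$. Let $H$ be the Sobolev space on $\mathbb R$ with norm $\|g\|_H^2=\sum_{j=0}^r\int (g^{(j)})^2$.

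**Assumption CM–2.** Non-parametric outcomes.

$$
Y(z,d)=\mu_d(z;X)+U_d,\qquad |\mu_d|\le M,\quad \mathbb E[U_d]=0,\quad \mathbb E[U_d^2]\le M^2.
$$

On the support of $T$, each $h_d$ agrees with a function of $H$-norm at most $M$, also written $h_d$.

No relation between $h_0$ and $h_1$ is imposed, as in the semi-parametric estimator of Hogan-Hennessy (2025).

**Assumption CM–3.** Covariate variation. The index $S$ has a bounded density $f$. It is bounded away from zero on an interval $I$ of length at least $\max(a,B)$. On each side of $I$, it is non-increasing in the distance from $I$.

Covariates must therefore move the index at least as much as the treatment or the instrument does. The last condition is automatic when $I$ is the whole support.

Call the distribution of $(D,Z,W,X)$ the *design*. For a given design, $\mathcal M$ is the set of models satisfying the three assumptions. In Theorems 1 and 2, the constants $c,C>0$ depend only on $r,M,J,F,\Theta,\underline p$, the bounds on $X$ and $f$, and the least eigenvalue of $\mathbb E[XX']$. In particular, they are uniform in $(a,b)$.

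### 2.2 Reduction to Direct Effects

Let $\tau$ be either the ADE or the AIE. Put $D^\tau=D(Z)$ for the ADE and $D^\tau=D(1-Z)$ for the AIE, and define

$$
q_d(s)=\Pr(D^\tau=d\mid S=s),\qquad \gamma_d(x)=\mu_d(1;x)-\mu_d(0;x),\qquad 
\theta=\sum_{d=0,1}\mathbb E[q_d(S)\gamma_d(X)].
$$

Thus $q_d(s)=\sum_{z,w}p_{zw}F_d(s+az+b_w)$ for the ADE, with $a(1-z)$ in place of $az$ for the AIE. An individual's total effect minus their indirect effect is $\gamma_{D(1-Z)}(X)$, so

$$
\tau=\theta\ \text{ for the ADE},\qquad \tau=\text{ATE}-\theta\ \text{ for the AIE}. \tag{1}
$$

A difference in means estimates the ATE. The difficulty is separating the two terms of

$$
\mathbb E[Y\mid Z,W,X,D=d]=\mu_d(Z;X)+h_d(T). \tag{2}
$$

## 3 Limits on Estimating CM Effects

Add a function $g$ to $h_d$, and subtract $g(S+az)$ from $\mu_d(z;X)$. The regression (2) changes by $g(T)-g(T-b_W)$, while the direct effect changes by $g(S)-g(S+a)$. A wave that nearly repeats after every $b_w$, but not after $a$, alters the CM effects while barely altering the data.

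To measure this, write $\|x\|$ for the distance from a real number $x$ to the nearest integer. Put $\alpha=a/B$, $\beta_w=b_w/B$, and

$$
\Delta_k=\max_w\|k\beta_w\|,\qquad 
\varphi_k=\sum_{d=0,1}\Big|\mathbb E\big[q_d(S)e^{2\pi \mathrm ikS/B}\big]\Big|^2 .
$$

For the wave of frequency $k/B$, the number $\Delta_k$ measures how visible it is to the instrument. Likewise $\|k\alpha\|$ measures how much it distorts the direct effect, and $\varphi_k$ how much of the distortion survives averaging over covariates. Define

$$
R_n=\frac1n+\sum_{k=1}^\infty\frac{\varphi_k\,\|k\alpha\|^2}{n\Delta_k^2+k^{2r}}. \tag{3}
$$

**Theorem 1.** *Under Assumptions CM–1 to CM–3, every estimator $\tilde\tau$, even one that knows the design, satisfies*

$$
\sup_{\mathcal M}\mathbb E(\tilde\tau-\tau)^2\ge cR_n .
$$

*Every interval with coverage at least 90% throughout $\mathcal M$ has expected length at least $c\sqrt{R_n}$ at some model in $\mathcal M$.* Proof: see Appendix A.2.

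The bound does not exploit rough outcome functions. In the models used to prove it, $\mu_d$ is as smooth as the CFs.

## 4 Spline Estimation of CM Effects

Split the sample in half. On the first half, estimate $(a,b,\zeta)$ by maximum likelihood over $\Theta$, and $p_{zw}$ by cell frequencies truncated below at $\underline p$. Index the second half by $i=1,\dots,N$. Write $\hat T_i(z,w)$ and $\hat q_{d,i}$ for the plug-in estimates of $T_i(z,w)$ and $q_d(S_i)$.

Form the weighted outcomes

$$
\tilde Y_i^d(z,w)=\frac{\mathbb 1\{Z_i=z,W_i=w,D_i=d\}\,Y_i}{\hat p_{zw}\,F_d(\hat T_i(z,w))}.
$$

Differencing these across $w$ removes $\mu_d$ in expectation, up to first-stage error, so $\mu_d$ is never estimated. Define vectors $y^d$ and $Ag$, with coordinates indexed by $(i,z,w)$ for $w\ge1$, by

$$
y^d_{izw}=\tilde Y_i^d(z,w)-\tilde Y_i^d(z,0),\qquad (Ag)_{izw}=g(\hat T_i(z,w))-g(\hat T_i(z,0)).
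$$

The second-stage is the penalised spline

$$
\hat h_d=\arg\min_{g\in H}\ |y^d-Ag|^2+\|g\|_H^2 ,
$$

which is found by solving a finite linear system. The penalty weight does not change with $n$ or with the design. Put

$$
\begin{aligned}
\hat\Lambda_d(g)&=\frac1N\sum_i\hat q_{d,i}\big[g(\hat T_i(1,0))-g(\hat T_i(0,0))\big],\\
\hat\theta&=\sum_{d=0,1}\Big\{\frac1N\sum_i\hat q_{d,i}\big[\tilde Y_i^d(1,0)-\tilde Y_i^d(0,0)\big]-\hat\Lambda_d(\hat h_d)\Big\}.
\end{aligned}
$$

Obtain $\hat\tau$ from (1), using the difference in means for the ATE (zero if an arm is empty). Its precision is measured by

$$
\hat\sigma^2=\frac1n+\hat\kappa_0^2+\hat\kappa_1^2,\qquad 
\hat\kappa_d^2=\sup_{g\ne0}\frac{\hat\Lambda_d(g)^2}{|Ag|^2+\|g\|_H^2}.
$$

**Theorem 2.** *Under Assumptions CM–1 to CM–3, for every model in $\mathcal M$,*

$$
\mathbb E(\hat\tau-\tau)^2\le CR_n,\qquad \mathbb E\,\hat\sigma^2\le CR_n,\qquad \mathbb E\big[(\hat\tau-\tau)^2/\hat\sigma^2\big]\le C .
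$$

Proof: see Appendix A.3.

The minimax mean squared error is therefore of exact order $R_n$. By Markov's inequality, $\hat\tau\pm\sqrt{C/\delta}\,\hat\sigma$ covers $\tau$ with probability at least $1-\delta$, even in unidentified designs, and its length has the order in Theorem 1. No finite sample can tell whether $b_1/B$ is rational, and the estimator does not need to know.

Say that $\tau$ is *identified* if models in $\mathcal M$ with the same observable distribution have the same $\tau$. Say that it is *root-$n$ estimable* if its minimax mean squared error is $O(1/n)$.

**Corollary 1.** *The effect $\tau$ is identified if and only if $R_n\to0$, which holds if and only if $\varphi_k\|k\alpha\|=0$ whenever $\Delta_k=0$. It is root-$n$ estimable if and only if*

$$
\sum_{k\ge1}\frac{\varphi_k\|k\alpha\|^2}{\Delta_k^2}<\infty,\qquad\text{with } 0/0=0 .
$$

Proof: see Appendix A.4.

## 5 Counting the Cost Levels

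### 5.1 Covariates with Sharp Edges

Programmes often cut off a covariate by an eligibility rule, such as an age limit. Say that $S$ has *sharp edges* if its support is an interval on which $f$ is Lipschitz and bounded away from zero. The uniform distribution is an example.

Let $\mathcal G=b_1\mathbb Z+\dots+b_{J-1}\mathbb Z$ be the set of index moves that a finite chain of instrument comparisons can reproduce.

**Theorem 3.** *Suppose Assumptions CM–1 to CM–3 hold and $S$ has sharp edges. The following hold for both the ADE and the AIE, and for every $r\ge2$.*

**(a)** *The effect is identified if and only if $a$ is in the closure of $\mathcal G$.*

**(b)** *If $J\le3$, the effect is root-$n$ estimable if and only if $a\in\mathcal G$.*

**(c)** *Let $J=3$, and draw $(a,b_1,b_2)$ from any absolutely continuous distribution on admissible values. Then $nR_n/(\log n)^2$ is bounded away from zero and infinity in probability.*

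**(d)** *Let $J=3$. If $\inf_k k\|k\beta_1\|>0$, then $R_n=O((\log n)/n)$ for every $a$. No spacing does better: for every fixed $b$, and $a$ drawn from an absolutely continuous distribution, $nR_n/\log n$ is bounded away from zero in probability.*

**(e)** *Let $J\ge4$. There is a set $\mathcal E\subset(0,1)^{J-2}$ of Hausdorff dimension $(J-1)/2$, and so of measure zero, with the following property. If $(\beta_1,\dots,\beta_{J-2})\notin\mathcal E$, the effect is root-$n$ estimable for every $a$. Otherwise it fails to be so for almost every $a$.*

Proof: see Appendix A.5.

Part (b) has no exceptional designs. With three values and $b_1/b_2$ irrational, chains come arbitrarily close to $a$ and both effects are identified. Yet only an exact match gives the parametric rate.

An informal count explains the fourth value. A chain that misses $a$ by $\varepsilon$ leaves unmatched a strip of width $\varepsilon$ at each edge of the covariate distribution. Correcting that strip with a chain of $L$ links adds variance of about $\varepsilon L/n$. With three well-spaced values, accuracy $\varepsilon$ takes $L\approx1/\varepsilon$ links, so every halving of $\varepsilon$ costs another $1/n$. With four it takes $L\approx\varepsilon^{-1/2}$, and the costs are summable.

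The theorem also guides the choice of cost levels in an experiment.

- Equally spaced levels, however many, identify the effects only if $a$ is a multiple of the spacing.
- With three levels, the golden section $b_1/b_2=(\sqrt5-1)/2$ achieves the best rate in (d).
- With four, shifts proportional to $(0,1,2^{1/3},2^{2/3})$ give root-$n$ estimation whatever the value of $a$.

### 5.2 Other Covariate Distributions

The upper bounds in Theorem 3 use only $\varphi_k=O(k^{-2})$, which holds whenever $f$ has bounded variation. So four values suffice, for almost every spacing, for all such densities satisfying Assumption CM–3. The lower bounds do depend on the edges.

**Proposition 1.** *Suppose Assumptions CM–1 to CM–3 hold, $J\ge3$, and $S$ has an integrable characteristic function. For each $B$ and almost every $(\beta_1,\dots,\beta_{J-2})$, both effects are root-$n$ estimable for every $a$.* Proof: see Appendix A.6.

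The condition holds if $f$ is Lipschitz on the whole line, so that it tapers to zero. The number of cost levels needed thus depends on the population under study: typically three if the density tapers, and four if it is cut off.

## 6 Summary and Concluding Remarks

With a categorical instrument, the precision of CM estimates depends on how the treatment's first-stage coefficient relates to the instrument's. Series (3) describes that dependence up to constants. With sharp edges and two or three instrument values, a root-$n$ guarantee requires either an exact match or further restrictions, such as linear outcome means or parametric CFs. With four values it typically requires neither.

The analysis has limits. It assumes a known link, no first-stage interactions, and an instrument independent of covariates. It needs a continuous covariate index, so it does not apply to specifications with only discrete controls. The constants are not sharp, so the interval establishes the attainable length but is not calibrated for applied use. An efficient estimator for four or more values is a natural next step.

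## A Appendix

### A.1 Notation

Write $\phi_k(t)=e^{2\pi\mathrm ikt/B}$, $v_k=n\Delta_k^2+|k|^{2r}$ for $k\ne0$, and $\nabla_wg(t)=g(t+b_w)-g(t)$. Define

$$
\Lambda_d(g)=\mathbb E\big[q_d(S)\{g(S+a)-g(S)\}\big],\qquad \Sigma_d=\sum_{k\ne0}\frac{|\Lambda_d(\phi_k)|^2}{v_k}.
$$

We have $\Lambda_d(\phi_k)=(e^{2\pi\mathrm ik\alpha}-1)\,\mathbb E[q_d(S)\phi_k(S)]$, and $4\|x\|\le|e^{2\pi\mathrm ix}-1|\le2\pi\|x\|$. Hence

$$
R_n\asymp 1/n+\Sigma_0+\Sigma_1, \tag{4}
$$

where $\asymp$ means that the ratio is bounded above and below by positive constants.

Two facts are used repeatedly. Since $r\ge2$, $\sup|g|+\sup|g'|\le C\|g\|_H$. All true and estimated index values lie in a fixed compact interval, on which $F_0,F_1,F'$ are bounded away from zero.

### A.2 The Lower Bound

*Proof of Theorem 1.*

**Step 1: a family of models.** Let $\ell$ be the logistic density with mean zero and variance $M^2$. Both $(\log\ell)'$ and $(\log\ell)''$ are bounded. In the *null model*, $\mu_0=\mu_1=0$, and $U_0,U_1$ have density $\ell$ and are independent of each other and of $V$. There $\tau=0$.

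Fix $d$ and a small constant $c_0$. Take a real function $g=\sum_{k\ne0}g_k\phi_k$ with

$$
\sum_{k\neq0} v_k|g_k|^2\le c_0^2. \tag{5}
$$

Let $h=\psi g$, where $\psi$ is a fixed smooth function of compact support that equals one at all index values. Then $\sup|g|+\|h\|_H\le Cc_0$. Give $(U_d,V)$ the joint density

$$
(2d-1)\,\frac{\partial}{\partial v}\big[F_d(v)\,\ell(u-h(v))\big]
=F'(v)\,\ell(u-h(v))-(2d-1)F_d(v)\,h'(v)\,\ell'(u-h(v)).
$$

This is non-negative for small $c_0$, because $|\ell'|\le C\ell$ and $F'$ is bounded below on the support of $\psi$. Integrating over $u$ shows that $V$ has distribution $F$. Integrating over $v$ shows that $U_d$ has density $\ell$. Integrating over $v\le t$ when $d=1$, or $v>t$ when $d=0$, shows that $U_d$ has density $\ell(u-h(t))$ conditional on that event. So $h_d=h$.

Set $\mu_d(z;x)=-g(\zeta'x+az)$. Keep $\mu_{1-d}=0$, and keep $U_{1-d}$ independent with density $\ell$. For small $c_0$ this model is in $\mathcal M$.

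**Step 2: closeness to the null.** Given $(Z,W,X,D)$, the outcome has density $\ell(y-m)$, where

$$
m=\mathbb 1\{D=d\}\,\nabla_Wg(S+aZ).
$$

The index $S$ has a bounded density on a bounded set, so Parseval's identity and (5) give

$$
\mathbb E[m^2]\le C\sum_k\Delta_k^2|g_k|^2\le Cc_0^2/n. \tag{6}
$$

By Taylor's theorem, the Kullback–Leibler divergence between $\ell$ and its shift by $m$ is at most $Cm^2$. By Pinsker's inequality, for small $c_0$ the distribution of the sample is within $1/4$ of the null in total variation.

**Step 3: separation.** Choose $d$ with the larger $\Sigma_d$. If $\Sigma_d>0$, take

$$
g_k=c_0\,\Sigma_d^{-1/2}\,\overline{\Lambda_d(\phi_k)}/v_k .
$$

Then $g$ is real, (5) holds, and $\theta=-\Lambda_d(g)=-c_0\sqrt{\Sigma_d}$. Also $\text{ATE}=\mathbb E[m\mid Z=1]-\mathbb E[m\mid Z=0]$, which by (6) is at most $C_1c_0/\sqrt n$ in absolute value for a constant $C_1$. If $\Sigma_d\ge4C_1^2/n$, then (1) and (4) give $|\tau|\ge c\sqrt{R_n}$.

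Otherwise $R_n\le C/n$, and a simpler alternative suffices. Keep the null errors. Take $\mu_d(z;x)=c_0z/\sqrt n$ for the ADE, or $\mu_d(z;x)=c_0d/\sqrt n$ for the AIE, for both values of $d$. The total variation bound still holds. Since $\Pr(D(0)\ne D(1))\ge c$, again $|\tau|\ge c\sqrt{R_n}$.

So two models in $\mathcal M$ have sample distributions within $1/4$ in total variation, and values of $\tau$ at least $c\sqrt{R_n}$ apart. Under one of them, any estimator errs by at least half this gap with probability at least $3/8$. Under the null, a 90% interval contains both values with probability at least $1-0.1-0.1-0.25$. Both claims follow. ∎

### A.3 The Upper Bound

For $g\in H$, define

$$
\begin{aligned}
Q(g)&=n\sum_w\int_I(\nabla_wg)^2+n\sum_{z=0,1}\big(\mathbb E|\nabla_{J-1}g(S+az)|\big)^2+\|g\|_H^2,\\
\hat Q(g)&=|Ag|^2+\|g\|_H^2 .
\end{aligned}
$$

The first lemma shows that the periodic functions of Appendix A.2 are the only obstacle.

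**Lemma 1.** $\Lambda_d(g)^2\le CR_nQ(g)$ *for all* $g\in H$.

*Proof.* Translate and rescale the index so that $B=1$ and $I=[0,L]$, with $L\ge\max(1,a)$. This changes norms by bounded factors. Write $e(t)=g(t+1)-g(t)$.

Take a smooth $\chi:\mathbb R\to[0,1]$, supported in $[0,2]$, with $\chi(s)+\chi(s+1)=1$ on $[0,1]$. The function $\bar g(t)=\sum_{j\in\mathbb Z}(\chi g)(t+j)$ has period one, and its Fourier coefficients satisfy $\sum|k|^{2r}|\bar g_k|^2\le C\|g\|_H^2$. For $s\in[0,1)$,

$$
\bar g(s)=g(s)+\chi(s+1)e(s)=g(s+1)-\chi(s)e(s). \tag{7}
$$

*The periodic part.* By (7), $\int_0^2(g-\bar g)^2\le\int_0^1e^2$. Since $0\le b_w\le1$, Parseval's identity gives

$$
\sum_k\Delta_k^2|\bar g_k|^2\le C\sum_w\int_0^1(\nabla_w\bar g)^2\le C\sum_w\int_0^1(\nabla_wg)^2 .
$$

So $\sum_{k\ne0}v_k|\bar g_k|^2\le CQ(g)$. The Fourier series of $\bar g$ converges uniformly, and $\Lambda_d$ vanishes on constants. By Cauchy–Schwarz, $\Lambda_d(\bar g)^2\le C\Sigma_dQ(g)$.

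*The remainder.* Let $\{t\}$ be the fractional part of $t$. Let $P(t)$ be the set of points of $t+\mathbb Z$ between $\{t\}$ and $t$, inclusive. Telescoping and (7) give

$$
|g(t)-\bar g(t)|\le2\sum_{u\in P(t)}|e(u)|.
$$

Put $f_*(t)=f(t)+f(t-a)$. By Assumption CM–3, $f_*$ is bounded, is bounded below on $[0,L+a]$, and is non-increasing away from that interval. Hence $f_*(t)\le Cf_*(u)$ for $u\in P(t)$. The integers $u-t$ are bounded for $t$ in the support of $f_*$, so

$$
|\Lambda_d(g-\bar g)|\le\int|g-\bar g|f_*\le C\int|e|f_*\le C\sqrt{Q(g)/n}.
$$

Adding the two parts and using (4) proves the lemma. ∎

Let $\epsilon$ be the Euclidean error in the estimate of $(a,b,\zeta,p)$. Let $\rho$ be the largest gap between the empirical distribution function of $S_1,\dots,S_N$ and the true one. Put $\eta=1+n\epsilon^2+n\rho^2$.

**Lemma 2.** $\mathbb E\eta^2\le C$, *and* $\hat\sigma^2\le C\eta R_n$ *almost surely.*

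*Proof.* Outside an event of probability at most $Ce^{-cn}$, the sample second-moment matrix of the first-stage regressors has least eigenvalue at least $c$. Since $-(\log F_d)''\ge c$ on compact sets, the average log-likelihood is then strongly concave on $\Theta$. The error of its maximiser is therefore at most $C$ times the norm of the average score at the truth. This score, and the errors in the untruncated cell frequencies, are means of bounded, centred, independent variables. As $\epsilon$ is bounded, $\mathbb E\epsilon^4\le C/n^2$. The Dvoretzky–Kiefer–Wolfowitz inequality, $\Pr(\rho>x)\le2e^{-2Nx^2}$, gives $\mathbb E\rho^4\le C/n^2$. So $\mathbb E\eta^2\le C$.

For a function $G$ of bounded variation, integration by parts gives Koksma's inequality,

$$
\Big|\frac1N\sum_iG(S_i)-\mathbb E\,G(S)\Big|\le\rho\,\mathrm{TV}(G), \tag{8}
$$

where TV is total variation on a compact interval containing the support of $S$.

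Fix $g$ and $w$, and write $e=\nabla_wg$ and $x^2=\int_Ie^2$. Since $\sup_Ie^2\le x^2/|I|+2\int_I|ee'|$, the function $e^2\mathbb 1_I$ has total variation at most $Cx\|g\|_H$. Then (8) gives $cx^2\le N^{-1}\sum_ie(S_i)^2+C\rho x\|g\|_H$, and so

$$
x^2\le \frac CN\sum_ie(S_i)^2+C\rho^2\|g\|_H^2 .
$$

Applying (8) to $|e(\cdot+az)|$ gives

$$
\big(\mathbb E|e(S+az)|\big)^2\le\frac2N\sum_ie(S_i+az)^2+C\rho^2\|g\|_H^2 .
$$

Moreover $|e(S_i+az)-(Ag)_{izw}|\le C\epsilon\|g\|_H$. Together these three bounds show that $Q(g)\le C\eta\,\hat Q(g)$.

Finally, apply (8) to $q_d(s)\{g(s+a)-g(s)\}$, and allow for first-stage error, to get $|\hat\Lambda_d(g)-\Lambda_d(g)|\le C(\rho+\epsilon)\|g\|_H$. With Lemma 1,

$$
\hat\Lambda_d(g)^2\le CR_nQ(g)+C\eta\|g\|_H^2/n\le C\eta R_n\hat Q(g).
$$

So $\hat\kappa_d^2\le C\eta R_n$. ∎

*Proof of Theorem 2.* Let $\mathcal F$ be generated by the first half-sample and $X_1,\dots,X_N$. Then $A$, $\hat\Lambda_d$, $\hat\sigma$ and $\eta$ are $\mathcal F$-measurable. Given $\mathcal F$, the weighted outcomes are independent across $i$ and have second moments at most $C$. By (2),

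$$
\mathbb E[\tilde Y_i^d(z,w)\mid\mathcal F]=\mu_d(z;X_i)+h_d(\hat T_i(z,w))+O(\epsilon), \tag{9}
$$

uniformly in $i$. Hence $y^d=Ah_d+\xi_0+\xi_1$, where $\xi_0$ is $\mathcal F$-measurable with $|\xi_0|^2\le Cn\epsilon^2$. The vector $\xi_1$ has conditional mean zero. Its conditional covariance is block diagonal, with operator norm at most $C$.

Write $\hat\Lambda_d=\langle\lambda,\cdot\rangle_H$ and $u=(A^*A+\mathrm{Id})^{-1}\lambda$. By Cauchy–Schwarz in the inner product of $\hat Q$, we have $\hat\kappa_d^2=\hat Q(u)$. Since $\hat h_d=(A^*A+\mathrm{Id})^{-1}A^*y^d$,

$$
\hat\Lambda_d(\hat h_d-h_d)=(Au)'(\xi_0+\xi_1)-\langle u,h_d\rangle_H .
$$

It follows that

$$
\mathbb E\big[\hat\Lambda_d(\hat h_d-h_d)^2\mid\mathcal F\big]\le C(1+n\epsilon^2)|Au|^2+CM^2\|u\|_H^2\le C\eta\,\hat\kappa_d^2. \tag{10}
$$

Let $\hat\theta^\circ$ and $\hat\tau^\circ$ be the estimators with $h_d$ in place of $\hat h_d$. Given $\mathcal F$, the variance of $\hat\theta^\circ$ is at most $C/n$. By (9), its mean is $N^{-1}\sum_{i,d}q_d(S_i)\gamma_d(X_i)+O(\epsilon)$. This average has bounded independent terms with mean $\theta$. The difference in means also has mean squared error at most $C/n$. So $\mathbb E(\hat\tau^\circ-\tau)^2\le C/n$.

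Now $|\hat\tau-\hat\tau^\circ|\le\sum_d|\hat\Lambda_d(\hat h_d-h_d)|$. By (10) and Lemma 2,

$$
\mathbb E(\hat\tau-\tau)^2\le C/n+C\,\mathbb E[\eta\hat\sigma^2]\le C/n+CR_n\,\mathbb E\eta^2\le CR_n .
$$

Lemma 2 also gives $\mathbb E\hat\sigma^2\le CR_n$. Since $\hat\sigma^2\ge\max(1/n,\hat\kappa_d^2)$, (10) gives $\mathbb E[(\hat\tau-\tau)^2/\hat\sigma^2]\le C+C\,\mathbb E\eta\le C$. ∎

### A.4 Identification and Root-$n$ Estimability

*Proof of Corollary 1.* By dominated convergence, $R_n\to\sum_{k:\Delta_k=0}\varphi_k\|k\alpha\|^2k^{-2r}$. If this limit is zero, then $\hat\tau$ is consistent throughout $\mathcal M$, so $\tau$ is identified.

Otherwise $\Delta_k=0$ and $\Lambda_d(\phi_k)\ne0$ for some $k$ and $d$. In Appendix A.2, take $g$ to be a small multiple of $\mathrm{Re}\big(\overline{\Lambda_d(\phi_k)}\,\phi_k\big)$. Then $m=0$, so the observable distribution is that of the null and the ATE is zero. But $\theta\ne0$, so $\tau$ is not identified.

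The last claim follows from Theorems 1 and 2, since $nR_n-1$ increases to the stated series. ∎

### A.5 Counting with Sharp Edges

*Proof of Theorem 3.* Constants may now depend on the design, but not on $n$.

**Reduction.** Let $[s_0,s_1]$ be the support of $S$, and write $q=(q_0,q_1)$. Integration by parts and the Riemann–Lebesgue lemma give

$$
\frac{2\pi\mathrm ik}{B}\,\mathbb E[q(S)\phi_k(S)]=f(s_1)\phi_k(s_1)\,q(s_1)-f(s_0)\phi_k(s_0)\,q(s_0)+o(1).
$$

The function $q_1=1-q_0$ is strictly increasing, so $q(s_0)$ and $q(s_1)$ are linearly independent. Hence $\varphi_k\le Ck^{-2}$ for all $k$, and $\varphi_k\ge ck^{-2}$ for all $k$ from some $K_0$ onwards. Put

$$
u_k=\frac1{k^2(n\Delta_k^2+k^{2r})}.
$$

Since $\Delta_{jk}\le j\Delta_k$, we have $u_k\le j^{2r+2}u_{jk}$. Also $\|k\alpha\|\le\|K_0k\alpha\|+\|(K_0+1)k\alpha\|$. So each term $u_k\|k\alpha\|^2$ with $k<K_0$ is at most a constant times the sum of the terms at $K_0k$ and $(K_0+1)k$. Therefore

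$$
R_n\asymp\frac1n+\sum_{k\ge1}u_k\|k\alpha\|^2. \tag{11}
$$

**Two elementary bounds.** First, let $\alpha$ be uniform modulo one, and let $0<\delta<1/4$. The sum of $u_k$ over those $k$ with $\|k\alpha\|<\delta$ has mean $2\delta\sum u_k$. By Markov's inequality,

$$
\Pr\Big(\sum_k u_k\|k\alpha\|^2\ge\frac{\delta^2}2\sum_k u_k\Big)\ge1-4\delta. \tag{12}
$$

Second, suppose $\Delta_k\ge ck^{-\omega}$ for all $k$, with $\omega>1/2$. Let $x_j$ be the $j$th smallest of $\Delta_1,\dots,\Delta_K$. At least $j+1$ integers in $[0,K]$ have $\Delta_k\le x_j$, and two of them differ by at most $K/j$. The triangle inequality gives $2x_j\ge c(j/K)^\omega$, so

$$
\sum_{k\le K}\Delta_k^{-2}\le CK^{2\omega}. \tag{13}
$$

**Part (a).** If some $\beta_w$ is irrational, then $\mathcal G$ is dense and no $\Delta_k$ with $k\geq1$ vanishes. Otherwise let $K$ be the least common denominator of the $\beta_w$. Then $\mathcal G=(B/K)\mathbb Z$, and $\Delta_k=0$ exactly when $K$ divides $k$. By (11), $R_n\to0$ exactly when $K\alpha$ is an integer, that is, when $a\in\mathcal G$. In both cases Corollary 1 gives the claim.

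**Part (b).** If $a\in\mathcal G$, then $\|k\alpha\|\le C\Delta_k$, and (11) is $O(1/n)$. For the converse, part (a) leaves only $J=3$ with $\beta=\beta_1$ irrational. There, root-$n$ estimability and (11) imply

$$
\sum_k\frac{\|k\alpha\|^2}{k^2\|k\beta\|^2}<\infty .
$$

Petersen (1973) proved that this forces $\alpha\in\mathbb Z+\beta\mathbb Z$. The argument is short, so I recall it. The function $\{x+\alpha\}-\{x\}$ has mean zero, and Fourier coefficients of modulus at most $\|k\alpha\|/|k|$. Dividing them by $e^{2\pi\mathrm ik\beta}-1$ gives a real, square-integrable function $G$ of period one with

$$
G(x+\beta)-G(x)=\{x+\alpha\}-\{x\}\in\alpha+\mathbb Z
$$

for almost every $x$. Translation by $\beta$ therefore multiplies $e^{2\pi\mathrm iG}$ by $e^{2\pi\mathrm i\alpha}$. Some Fourier coefficient of $e^{2\pi\mathrm iG}$, say the $j$th, is non-zero, and so $\alpha-j\beta\in\mathbb Z$. Thus $a\in\mathcal G$.

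**Part (d).** If $\inf_k k\Delta_k>0$, then (13) holds with $\omega=1$. Each dyadic block of $k$ contributes $O(1)$ to $\sum(k\Delta_k)^{-2}$. The upper bound now follows from

$$
n\sum_ku_k\le\sum_{k\le n}(k\Delta_k)^{-2}+1. \tag{14}
$$

For the lower bound, absolute continuity lets us take $\alpha$ uniform modulo one in the series in (11). By (12), it suffices to show that $n\sum u_k\ge c\log n$. This is immediate for rational $\beta=\beta_1$, since then some $\Delta_k=0$.

For irrational $\beta$, let $t_1,t_2,\dots$ be its partial quotients, and $1=k_0\le k_1<k_2<\cdots$ the denominators of its convergents. These satisfy $k_j\|k_j\beta\|<1/t_{j+1}$ and $k_{j+1}\le(t_{j+1}+1)k_j$ (Khinchin 1964). Let $j_n$ be the last index with $k_j\le n^{1/(4r+4)}$. For $j\le j_n$ we have $nu_{k_j}\ge(t_{j+1}^{-2}+n^{-1/2})^{-1}$. No integer occurs more than twice among the $k_j$, so

$$
n\sum_ku_k\ge\frac14\sum_{j=0}^{j_n}\min\big(t_{j+1}^2,\sqrt n\big). \tag{15}
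$$

Since $\sum_{j\le j_n}t_{j+1}\ge\log k_{j_n+1}>(\log n)/(4r+4)$, the right side is at least $c\log n$.

**Part (c).** By absolute continuity, take $\alpha$ and $\beta$ independent and uniform modulo one in the series in (11). Then $\Delta_k$ is uniform on $[0,1/2]$. For $y>0$,

$$
\Pr(k\Delta_k<y)\le\frac{2y}k,\qquad \mathbb E\big[(k\Delta_k)^{-2}\,\mathbb 1\{k\Delta_k\ge y\}\big]\le\frac2{ky}.
$$

Take $y=\delta/\log n$ and sum over $k\le n$. Outside an event of probability $C\delta$, the sum on the right of (14) equals a truncated sum whose mean is at most $C(\log n)^2/\delta$. Markov's inequality gives the upper bound.

The lower bound uses two facts about a uniform $\beta$ (Khinchin 1964, Chapter III). Almost surely, $\limsup_j j^{-1}\log k_j$ is below an absolute constant. Also $\Pr(t_{j+1}\ge y\mid t_1,\dots,t_j)\ge1/(3y)$ for every integer $y\ge1$.

By the first fact, $j_n\ge c\log n$ with probability tending to one, for a non-random $c>0$. By the second,

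$$
\limsup_n\ \Pr\Big(\max_{j\le c\log n}t_j<\delta\log n\Big)\le e^{-c/(3\delta)},
$$

which tends to zero with $\delta$. So (15) shows that $n\sum u_k/(\log n)^2$ is bounded away from zero in probability. Applying (12) conditionally on $\beta$ completes this part.

**Part (e).** Let $\mathcal E$ be the set on which $\sum_k(k\Delta_k)^{-2}=\infty$. Off $\mathcal E$, (11) is $O(1/n)$ for every $a$. On $\mathcal E$, we have $n\sum u_k\uparrow\infty$. Since $n\sum u_k\|k\alpha\|^2$ is non-decreasing in $n$, letting $\delta\downarrow0$ in (12) shows that it diverges for almost every $\alpha$.

Let $\mathcal W(\omega)\subset(0,1)^{J-2}$ be the set on which $\Delta_k<k^{-\omega}$ for infinitely many $k$. Clearly $\mathcal W(1)\subset\mathcal E$. Let $1/2<\omega<1$. Off $\mathcal W(\omega)$, no $\Delta_k$ with $k\geq1$ vanishes and $\Delta_k\ge ck^{-\omega}$ for all $k$. Then (13) bounds the sum of $(k\Delta_k)^{-2}$ over $K\le k<2K$ by $CK^{2\omega-2}$, which is summable over dyadic $K$. So $\mathcal E\subset\mathcal W(\omega)$.

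Jarník (1931) proved that $\mathcal W(\omega)$ has Hausdorff dimension $(J-1)/(1+\omega)$ for $\omega>1/(J-2)$. Letting $\omega\uparrow1$ gives $\dim\mathcal E=(J-1)/2$, which is less than $J-2$. ∎

For the four-level example in Section 5.1, the numbers $1,\beta_1,\beta_2$ form a basis of a real cubic field. Such numbers satisfy $\Delta_k\ge ck^{-1/2}$ (Schmidt 1980, Chapter II), so the example lies outside $\mathcal E$.

### A.6 Counting without Edges

*Proof of Proposition 1.* Multiply $q_d$ by a fixed smooth cut-off equal to one on the support of $S$. The product has Fourier transform at most $C(1+|x|)^{-2}$ in modulus, uniformly in $(a,b)$. Writing $\hat f(x)=\mathbb E\,e^{2\pi\mathrm ixS}$, the convolution theorem gives

$$
\sqrt{\varphi_k}\le y_k:=C\int\frac{|\hat f(x)|}{(1+|k/B-x|)^2}\,dx,\qquad \sum_ky_k\le C\int|\hat f|<\infty .
$$

For fixed $B$, the numbers $y_k$ do not depend on $a$ or on the $\beta_w$. If $\beta_1$ is uniform on $(0,1)$, then $\mathbb E\min(1,y_k^2/\|k\beta_1\|^2)\le4y_k$. These minima are therefore summable for almost every $\beta_1$, and then so are the terms $y_k^2/\|k\beta_1\|^2$ themselves. Since $\Delta_k\ge\|k\beta_1\|$, Corollary 1 applies. ∎
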